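# A SHORT PROOF OF DIMENSION-ONLY PIVOT BOUNDS FOR CONSTRAINT-BY-CONSTRAINT SIMPLEX VARIANTS IN SIGN-INVARIANT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adler, Karp and Shamir studied three families of Simplex variants that add the constraints of a linear program one at a time. They proved that if the data are almost surely nondegenerate, and their distribution is unchanged by reversing matrix inequalities, then the expected number of pivots is bounded by a function of the number $d$ of variables alone. We give a short, self-contained proof. It uses one estimate, for the probability of meeting a given basis at a given stage, and one product of geometric series. It needs no results on hyperplane arrangements and no asymptotic estimates. We recover every bound in their table and improve several. For the most general family, $O(32^d)$ becomes $4\cdot 20^d$, or $4\cdot 12^d$ if column signs are symmetric too.

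## 1. Introduction

Common pivoting rules for the Simplex method can take exponentially many steps [KM], and this has motivated the study of their average behavior. Borgwardt [Bo] obtained a polynomial bound in a rotation-invariant model of feasible programs. Smale [S] analyzed the self-dual method on spherically symmetric data. Adler [A] and Haimovich [H] bounded the mean length of a parametric path when the inequalities are oriented at random.

Adler, Karp and Shamir [AKS1] showed that, for nondegenerate sign-invariant data, a broad class of complete algorithms has an expected pivot count bounded independently of the number of constraints. Megiddo [Me] proved a result of this type for the self-dual method in Smale's model. Quadratic bounds followed in [AKS2], [AM] and [T]. Those concern a particular lexicographic variant under stronger assumptions, and do not cover the whole class.

The proof in [AKS1] treats the algorithms and models in turn. It draws on the Adler–Haimovich count of parametric paths through a vertex, Buck's count of the cells of an arrangement [Bu], and the Adler–Berenguer feasibility formula [AB]. It then needs three summation lemmas and estimates of central binomial coefficients.

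In this paper we derive all the bounds from a single sum. We fix a basis and a stage, and find which signs are forced if the algorithm is to pass through that basis. Summed over all bases and stages together, the resulting probabilities factor into geometric series. The same sum also bounds the algorithms that visit infeasible bases, which removes the longest calculation in [AKS1].

The ingredients have clear precedents. Charging pivots to vertices, the column-flipping step of Lemma 1, and the reductions in Sections 3 and 7 come from [AKS1]. Following multipliers along a line is the idea behind the count in [A] and [H]. Estimating probabilities one basis at a time is familiar from [S], [AKS2], [AM] and [T]. Bounding the probability of feasibility by a sum over candidate points is a standard device; see [AVZ] for a recent use. The contribution here is to combine these so that one calculation suffices.

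## 2. Preliminaries

Let $A\in R^{m\times d}$ have rows $a_1^T,\dots,a_m^T$, and let $e$ be the all-ones vector. We consider

$$(P)\qquad \min c^Tx,\qquad Ax\ge b,\quad x\ge 0 .$$

Put
$$X^{(k)}:=\{x\ge 0 \mid a_i^Tx\ge b_i \text{ for } i\le k\},\qquad g_k:=-a_{k+1}\ \ (0\le k<m),\qquad g_m:=c .$$
Since $X^{(k)}$ lies in the nonnegative orthant, it has a vertex whenever it is nonempty.

A *basis of the first $k$ rows* is a pair $I\subseteq\{1,\dots,k\}$, $J\subseteq\{1,\dots,d\}$ with $|I|=|J|$ and $A_{IJ}$ nonsingular. We allow $I=J=\emptyset$. Its $d$ *tight constraints* are the rows in $I$ and the inequalities $x_j\ge0$ for $j\notin J$. Its *point* is given by $x_J=A_{IJ}^{-1}b_I$ and $x_j=0$ for $j\notin J$. There are at most $\binom{k+d}{d}$ such bases, and every vertex of $X^{(k)}$ is the point of one of them.

The *multipliers* of an objective $f$ at a basis are the coefficients of $f$ in terms of the $d$ tight normals. Those belonging to the rows in $I$ form the vector $(A_{IJ}^T)^{-1}f_J$.

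The *parametric method* for $e+\theta g$ starts at a vertex minimizing $e^Tx$ and raises $\theta$ from $0$, keeping all multipliers nonnegative. When one is about to turn negative, it pivots by releasing that constraint.

## 3. The Algorithms

Each algorithm has stages $k=0,\dots,m$. Our stage $k$ is stage $k+1$ of [AKS1].

**The Constraint-By-Constraint (CBC) Algorithm.** Stage $k$ starts at a vertex of $X^{(k)}$, the origin if $k=0$, and minimizes $g_k^Tx$ over $X^{(k)}$ by any primal Simplex rule. For $k=m$ this solves $(P)$. For $k<m$, a vertex of $X^{(k+1)}$ lying on the path is passed to the next stage, and the rest of the path may be skipped. If there is no such vertex, $(P)$ is declared infeasible.

**The Parametric CBC (PCBC) Algorithm.** This is the CBC Algorithm with the parametric method for $e+\theta g_k$ as its rule. It passes on the first point of the path that satisfies row $k+1$.

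**The Generalized CBC (GCBC) Algorithm.** Stage $k$ visits bases of the first $\min(k+1,m)$ rows, feasible or not, in any order and without repetition. For $k<m$ it proceeds to the next stage on finding a feasible basis, or halts on establishing infeasibility. Stage $m$ continues until $(P)$ is solved.

**Validity.** For $k<m$, a CBC path maximizes $a_{k+1}^Tx$. It therefore meets $X^{(k+1)}$ unless that set is empty, and it first does so at a vertex of $X^{(k+1)}$.

The parametric path does minimize $g_k^Tx$. It ends either at a vertex optimal for all large $\theta$, or on a ray with direction $r\ge0$ and $(e+\theta g_k)^Tr<0$, which forces $g_k^Tr<0$.

Finally, the point $\hat x$ passed on by the PCBC Algorithm minimizes $e^Tx$ on $X^{(k+1)}$, as the next stage requires. This is clear if the stage made no move. Otherwise $\hat x$ is tight for row $k+1$ and optimal for some $\theta\ge0$, so on $X^{(k+1)}$ we have
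$$e^Tx\ \ge\ e^T\hat x+\theta(a_{k+1}^Tx-b_{k+1})\ \ge\ e^T\hat x .$$

## 4. The Probabilistic Models

The following regularity conditions, when assumed, are to hold with probability one.

- *Vertex Distinctness* (VD): at the point of any basis, no constraint holds with equality except the $d$ tight ones.
- *Weak Regularity* (WR): VD holds, and whenever the PCBC Algorithm pivots, only one multiplier is zero.

The second part of WR follows from the path-uniqueness condition of [AKS1], applied as there to the parametric objective of each stage.

We use three kinds of symmetry.

- *Row Sign Invariance* (RSI): negating any row of $[A,b]$ preserves the distribution of $(A,b,c)$.
- *Sign Invariance* (SI): RSI holds, and negating any column of $A$ preserves the distribution of $(A,b)$.
- *Extended Sign Invariance* (ESI): RSI holds, and negating any column of $A$ together with the matching entry of $c$ preserves the distribution of $(A,b,c)$.

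Thus ESI implies SI as defined here. Smale's spherically symmetric model is ESI. We write $\rho_\Gamma(m,d)$ for the expected number of pivots of algorithm $\Gamma$, and set

$$w:=1 \text{ under RSI},\qquad w:=\tfrac12 \text{ under SI}.$$

## 5. Analysis of the CBC and PCBC Algorithms

A *state* is a triple $(k,I,J)$ with $0\le k\le m$, $I\subseteq\{1,\dots,k\}$, $J\subseteq\{1,\dots,d\}$ and $|I|=|J|=:l$. Call it *feasible* if $(I,J)$ is a basis whose point lies in $X^{(k)}$. Call it *efficient* if it is feasible and, for some real $\theta$, all $l$ entries of $(A_{IJ}^T)^{-1}(e+\theta g_k)_J$ are positive.

**Lemma 1:** In a VD model that is RSI or SI, every state satisfies
$$\Pr[\text{feasible}]\le w^{l}\,2^{-(k-l)},\qquad \Pr[\text{efficient}]\le (d+1)\,(w/2)^{l}\,2^{-(k-l)} .$$

**Proof:** *The columns in $J$.* Let $E$ be the event that $(I,J)$ is a basis whose point $x$ has $x_J>0$. By VD, feasibility implies $E$. Negating a column $j\in J$ negates $x_j$ and leaves the other coordinates alone. So under SI the $2^l$ open orthants are equally likely to contain $x_J$. In both models, then, $\Pr[E]\le w^l$.

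*The rows outside $I$.* After drawing the data, multiply the rows of $[A,b]$ by independent fair signs $s_1,\dots,s_m$. This preserves the distribution and changes neither $E$ nor $x$. Condition on the data as first drawn, and suppose $E$ holds. Each of the $k-l$ rows $i\le k$ outside $I$ has nonzero slack at $x$, so it is satisfied for exactly one value of $s_i$. This gives the first bound.

*The rows in $I$.* Condition also on all signs outside $I$. This fixes $g_k$ and decides whether the state is feasible. The multipliers are now $s_iy_i(\theta)$ for $i\in I$, where the $y_i$ are fixed affine functions of $\theta$. Each $y_i$ changes sign at most once, so $y(\theta)$ meets at most $l+1\le d+1$ open orthants. Efficiency requires $(s_i)_{i\in I}$ to be the sign vector of one of them, which has probability at most $(d+1)2^{-l}$. ∎

**Lemma 2:** Let $u>0$, $0<z<2$ and $q:=1/(1-z/2)$. Then
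$$\sum_{\text{states}} u^{l}\,2^{-(k-l)}z^{k}\ \le\ q\,(1+uzq)^d .$$

**Proof:** Fix $J$. The pair $(k,I)$ is determined by the lengths $n_0,\dots,n_l\ge 0$ of the gaps that $I$ leaves in $1,\dots,k$. These lengths add up to $k-l$, so the summand is $(uz)^l(z/2)^{n_0}\cdots(z/2)^{n_l}$. Letting each $n_i$ run over all nonnegative integers gives $(uz)^lq^{l+1}$. The sum of this over all $J\subseteq\{1,\dots,d\}$ is $q(1+uzq)^d$. ∎

For $z=1$ the bound of Lemma 2 is $2(1+2u)^d$.

Charge each pivot of the CBC Algorithm in stage $k$ to the vertex of $X^{(k)}$ that it leaves. Under VD every pivot lowers $g_k^Tx$, so no vertex is charged twice in a stage. Hence there are at most as many pivots as feasible states. Lemma 1, and Lemma 2 with $u=w$ and $z=1$, bound the expectation by $2(1+2w)^d$. This proves:

**Theorem 1:** In a VD model, every version of the CBC Algorithm satisfies $\rho_{CBC}(m,d)\le 2\cdot3^d$ under RSI, and $\rho_{CBC}(m,d)\le 2^{d+1}$ under SI.

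When the PCBC Algorithm pivots, one multiplier is passing from positive to negative, and by WR the others are positive. At a slightly smaller $\theta$ they are all positive, so the state being charged is efficient. Taking $u=w/2$ and $z=1$ now gives $2(d+1)(1+w)^d$, that is:

**Theorem 2:** In a WR model, $\rho_{PCBC}(m,d)\le (d+1)2^{d+1}$ under RSI, and $\rho_{PCBC}(m,d)\le 2(d+1)\,1.5^d$ under SI.

## 6. Analysis of the GCBC Algorithm

Stage $k$ is reached only if $X^{(k)}$ is nonempty, hence only if some state $(k,I,J)$ is feasible. The stage makes at most
$$\binom{k+1+d}{d}\ \le\ 4^d\,(4/3)^{k+1}$$
pivots. The inequality holds because $\binom{k+1+d}{d}(\frac14)^d(\frac34)^{k+1}$ is a binomial probability. Charge the whole cost of the stage to one of its feasible states. Lemma 1, and Lemma 2 with $u=w$, $z=4/3$ and $q=3$, give
$$\rho_{GCBC}(m,d)\ \le\ \tfrac43\,4^d\sum_{\text{states}}w^l\,2^{-(k-l)}(4/3)^k\ \le\ 4\,(4+16w)^d .$$

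We have obtained:

**Theorem 3:** In a VD model, every version of the GCBC Algorithm satisfies $\rho_{GCBC}(m,d)\le 4\cdot20^d$ under RSI, and $\rho_{GCBC}(m,d)\le 4\cdot12^d$ under SI.

One extra inequality common to all stages replaces $k+1$ by $k+2$ in the count of bases, and so multiplies these bounds by $4/3$. This is the estimate that [AKS1] needs for its application to Bland's rule.

## 7. Dual Programs and Feasible Models

Here *regular* means WR for the PCBC Algorithm and VD for the other two.

The dual of $(P)$ is $\min(-b)^Ty$ subject to $-A^Ty\ge-c$, $y\ge0$. It has the form $(P)$ with $m$ variables, and dualizing exchanges the two symmetries that define ESI. A run on the dual either gives an optimal basis of $(P)$ or shows that there is none. Hence:

**Corollary 1:** Suppose the model is ESI and both $(P)$ and its dual are regular. If the algorithm is run on whichever has fewer variables, the SI bounds of Theorems 1–3 hold with $\Delta:=\min(m,d)$ in place of $d$.

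This also covers programs with $n$ inequalities and no sign constraints, provided the first $d$ rows are independent and reversing any inequality preserves the distribution. Take the first $d$ slacks as variables. Reversing one of the first $d$ inequalities then negates a column and its cost, and reversing any other negates a row. The result is an ESI model with $m=n-d$, to which Corollary 1 applies under its regularity assumption.

Next consider the always feasible program $\max c^Tx$ subject to $Ax\le e$, $x\ge0$. Its dual is $\min e^Ty$ subject to $A^Ty\ge c$, $y\ge0$. Applying Theorems 1–3 to this dual gives:

**Corollary 2:** Suppose this dual is regular, and negating any column of $A$ with its entry of $c$ preserves the distribution of $(A,c)$. Then the RSI bounds hold for runs on the dual, with $m$ in place of $d$. If negating any row of $A$ also preserves the distribution of $(A,c)$, the SI bounds hold with $m$ in place of $d$.

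## 8. Summary and Discussion

The table lists our bounds. Where the bound of [AKS1] is different, it is shown in brackets.

| Model | PCBC (WR) | CBC (VD) | GCBC (VD) |
|---|---|---|---|
| RSI | $(d+1)2^{d+1}$ | $2\cdot3^d$ $\ [2\cdot4^d]$ | $4\cdot20^d$ $\ [O(32^d)]$ |
| SI | $2(d+1)1.5^d$ | $2^{d+1}$ | $4\cdot12^d$ $\ [O(32^d)]$ |
| ESI, primal and dual regular | $2(\Delta+1)1.5^\Delta$ | $2^{\Delta+1}$ | $4\cdot12^\Delta$ $\ [O(16^\Delta)]$ |

*Table 1: Bounds on the expected number of pivots. The feasible models give the first two rows with $m$ in place of $d$.*

Every entry comes from Lemma 2, and the three steps of Lemma 1 account for the constants. The slack rows make the sum converge, which is why $m$ disappears. Column symmetry halves $u$. The parametric rule halves it again, at the price of a factor $d+1$. Allowing infeasible bases moves $z$ from $1$ to $4/3$, still below the radius of convergence $2$.

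The bounds remain exponential in $d$, and the reservation expressed in [AKS1] still applies. When $m$ is much larger than $d$, nearly all instances of an RSI model are infeasible, and the algorithms are fast because they discover this early.
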